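# Monotone Estimation of the Kullback-Leibler Divergence from Runs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the bias of the empirical-cdf divergence estimator of Pérez-Cruz has a sign, and whether every new sample reduces it. Both answers are affirmative, for all distributions, once each gap of one sample is measured by counting the points of the other sample inside it. The mean of this rank estimator increases with both sample sizes from zero to the KL divergence. The proof rests on an inequality for runs: when two samples are pooled on a circle, runs of length one never outnumber longer runs on average. The excess, summed over all sample sizes with explicit weights, equals the divergence. We also show that the bias of the original estimator at $P=Q$ is positive unless $P$ is uniform, and that its weighted sum over sample sizes is the divergence of $P$ from uniformity.**

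## I. Introduction

For probability measures $P$ and $Q$ with densities $p$ and $q$ relative to a common measure, the Kullback-Leibler divergence is
$$D(P\|Q)=\int p\log\frac pq\in[0,\infty].$$
Estimates of this quantity are used to compare populations and to measure dependence. They are hard to interpret without knowing on which side of the truth they tend to fall.

Pérez-Cruz [13] estimated the divergence from $n$ samples of $P$ and $m$ samples of $Q$ by comparing the slopes of their interpolated empirical cdfs. This amounts to using histograms with one sample per bin, which do not converge to the densities. He noted that the bias of the related nearest-neighbour estimator vanishes at $P=Q$ and otherwise depends on the distributions. We ask whether one-sample bins can give a bias that has a fixed sign and shrinks with every additional sample.

We show that the rank version $\widehat R_{n,m}$ of his cdf estimator has both properties. Sort the pooled samples, join the two ends to form a circle, and call a maximal block of points from the same sample a *run*. Let
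$$w_{n,m}=\tfrac12\,E\big[\#\{\text{runs of length}\ge2\}-\#\{\text{runs of length }1\}\big].\tag{1}$$
We prove that $w_{n,m}>0$ whenever $P\ne Q$ and $n,m\ge2$, and that
$$E\widehat R_{n,m}=\sum_{i=2}^n\sum_{j=2}^m\frac{w_{i,j}}{i(i-1)j},\qquad D(P\|Q)=\sum_{i=2}^\infty\sum_{j=2}^\infty\frac{w_{i,j}}{i(i-1)j}.\tag{2}$$
Nothing is assumed about $P$ and $Q$, and the divergence may be infinite.

Existing analyses of the bias for continuous data are mostly asymptotic. Under conditions on the densities, nearest-neighbour estimators are shown to be asymptotically unbiased in [4], their bias is bounded in [20], and weighted versions are shown to be efficient in [2]. Limits of logarithmic spacing statistics are studied in [16]. The runs test is due to [18], and the limit of its statistic is a divergence [6]. Using neighbour counts in place of distances, and harmonic numbers in place of logarithms, is familiar from [7], [11].

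Some one-sided results are known. The plug-in entropy of a discrete distribution is biased downwards [12], and each test function in the variational formula of [9] gives a lower bound on the divergence. The closest work is that of Stein and de Frutos [17], who bound the divergence from below by the divergence of a rank histogram and prove that this bound increases with the resolution. That monotonicity concerns a population quantity, whose plug-in estimate has positive mean at $P=Q$. Ours concerns the estimator itself at every finite sample size. To our knowledge, the inequality for runs, the identities (2) and their consequences below are new.

Section II contains the main results and applies them to the original estimator. Section III treats vectorial data and nearest-neighbour classification. Section IV gives exact examples, and Section V concludes.

## II. Monotone estimation for 1D data

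Let $\mathcal X=\{x_i\}_{i=1}^n$ and $\mathcal Y=\{y_j\}_{j=1}^m$ be independent i.i.d. samples from $P$ and $Q$. We write $N=n+m$ and $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. Sorting the pooled sample and joining its ends gives a cyclic word in the letters X and Y.

Suppose first that $P$ and $Q$ are atomless on the circle $[0,1)$, whose uniform measure we denote by $\Lambda$. Let $\Delta_i$ be the length of the gap from $x_i$ to the next point of $\mathcal X$, and $\Delta_i'$ the length of the gap of $\mathcal Y$ containing $x_i$. The estimator in [13, Eq. (13)], with its offset of one removed, is
$$\widetilde D_{n,m}=\frac1n\sum_{i=1}^n\log\frac{\Delta'_i}{\Delta_i}+H_m-H_{n-1}-1.\tag{3}$$
Here we have joined the end gaps and replaced $\log(m/n)$ by $H_m-H_{n-1}$, so that the mean is exactly zero for $P=Q=\Lambda$.

In that case the $N$ pooled spacings are independent of the word, and the logarithm of a sum of $k$ of them has mean $H_{k-1}-H_{N-1}$. The conditional mean of (3) given the word is therefore
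$$\widehat R_{n,m}=\frac1n\sum_{i=1}^n\big(H_{\ell_i}-H_{c_i}\big)+H_m-H_{n-1}-1,\tag{4}$$
where $\ell_i$ counts the points of $\mathcal X$ in the gap $\Delta'_i$, and $c_i$ counts the points of $\mathcal Y$ in the gap $\Delta_i$. Let $r_i$ count the points of $\mathcal X$ strictly between $x_i$ and the next point of $\mathcal Y$. Applying $\sum_{r<\ell}H_r=\ell(H_\ell-1)$ to each run gives
$$\widehat R_{n,m}=\frac1n\sum_{i=1}^n\big(H_{r_i}-H_{c_i}\big)+H_m-H_{n-1}.\tag{5}$$

We take (4) as our estimator for arbitrary $P$ and $Q$ on $\mathbb R$, breaking ties uniformly at random. In the proofs we may still assume that both are atomless on $[0,1)$. Indeed, let $G$ be the cdf of $(P+Q)/2$, and replace each observation $z$ by an independent uniform point of $[G(z-),G(z)]$. This preserves the law of the word and makes both distributions atomless. It also preserves the divergence, because $z$ can be recovered almost surely.

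We need an elementary fact about subadditive functions.

**Lemma 1.** *Let $h$ be continuous on $[0,z]$, with $h(x+y)\le h(x)+h(y)$ whenever $x,y\ge0$ and $x+y\le z$. Then*
$$\int_0^z h(t)\,(3zt-4t^2)\,dt\ge0,$$
*with equality only if $h(t)$ is a constant multiple of $t$ on $[0,z]$.*

*Proof:* The integral equals
$$\frac6{z^3}\iint_{x,y>0,\ x+y<z}xy(x+y)^2\,\big[h(x)+h(y)-h(x+y)\big]\,dx\,dy.$$
To check this, collect the coefficient of $h(t)$ in the double integral:
$$2t\int_t^z(s-t)s^2\,ds-t^2\int_0^tx(t-x)\,dx=\frac{z^4t}2-\frac{2z^3t^2}3.$$
The bracket is nonnegative. If the integral vanishes, then $h$ is additive and continuous, hence linear. ∎

**Theorem 1.** *For all $P$, $Q$ and $n,m\ge2$ we have $w_{n,m}\ge0$, with equality if and only if $P=Q$.*

*Proof:* Let $\rho_{n,m}$ be the expected number of occurrences of XY in the cyclic word, so that the expected number of runs is $2\rho_{n,m}$. Deleting a point lowers the number of occurrences by one if that point is a run of length one, and otherwise leaves it unchanged. The expected number of runs of length one is thus
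$$n(\rho_{n,m}-\rho_{n-1,m})+m(\rho_{n,m}-\rho_{n,m-1}).$$
Subtracting this from $\rho_{n,m}$ gives
$$w_{n,m}=n\rho_{n-1,m}+m\rho_{n,m-1}-(N-1)\rho_{n,m}.\tag{6}$$

Let $u$ and $v$ be the cdfs of $P$ and $Q$, extended by $u(x+1)=u(x)+1$ and $v(x+1)=v(x)+1$. Put $g=v\circ u^{-1}$, where $u^{-1}$ is the quantile function. Then $g$ is nondecreasing and $g(s)-s$ has period one. Moreover, $g(s)-s$ is constant exactly when $P=Q$.

*The case $n,m\ge3$.* For $a,b\in[0,1]$ define
$$B(a,b)=\int_0^1|g(s+a)-g(s)-b|\,ds-|a-b|.$$
The increment $g(s+a)-g(s)$ lies in $[0,1]$, and its mean over $s$ is $a$. Hence $B$ vanishes when $a=1$ or $b=1$. It is continuous, because translation is continuous in $L^1$.

By periodicity and the triangle inequality, the integral in $B$ is subadditive in $(a,b)$. This is the usual subadditivity of translation moduli, exploited for example in [3]. Since $|a-b|$ is linear along rays from the origin, $B$ is subadditive along each such ray.

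We now express $\rho_{n,m}$ through $B$. The points $u(x_i)$ are independent and uniform. The gap $a$ following $s=u(x_1)$ is independent of $s$ and has density $(n-1)(1-a)^{n-2}$, and the corresponding arc has $Q$-mass $g(s+a)-g(s)$. The probability that $x_1$ is followed by an X is therefore
$$1-\frac{\rho_{n,m}}n=(n-1)\int_0^1(1-a)^{n-2}\int_0^1\phi\big(g(s+a)-g(s)\big)\,ds\,da,$$
where $\phi(t)=(1-t)^m$. On $[0,1]$, the function $\phi(t)$ differs from $\frac12\int_0^1\phi''(b)|t-b|\,db$ by an affine function. So the inner integral equals $\phi(a)+\frac12\int_0^1\phi''(b)B(a,b)\,db$. Writing $\Phi_{n,m}(a,b)=(1-a)^{n-2}(1-b)^{m-2}$, we obtain, for all $n,m\ge2$,
$$\rho_{n,m}=\frac{nm}{N-1}-\frac{n(n-1)m(m-1)}2\iint_{[0,1]^2}B\,\Phi_{n,m}.\tag{7}$$

Substitute (7) into (6). The terms without $B$ cancel, and with $\Phi=\Phi_{n,m}$ we find
$$\begin{aligned}\frac{2w_{n,m}}{n(n-1)m(m-1)}&=\iint B\,\big[(N-1)\Phi-(n-2)\Phi_{n-1,m}-(m-2)\Phi_{n,m-1}\big]\\&=\iint B\,\big[3\Phi+a\,\partial_a\Phi+b\,\partial_b\Phi\big].\end{aligned}$$
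Set $(a,b)=(t\alpha,t(1-\alpha))$, where $0<\alpha<1$ and $0<t<T=1/\max(\alpha,1-\alpha)$. The Jacobian is $t$. If $h_\alpha(t)$ and $F_\alpha(t)$ denote $B$ and $\Phi$ in these coordinates, the last integral becomes
$$\int_0^1\int_0^Th_\alpha(t)\,\big[3tF_\alpha(t)+t^2F_\alpha'(t)\big]\,dt\,d\alpha.$$

On $(0,T)$, the function $F_\alpha$ is a product of $N-4\ge2$ positive decreasing affine factors, so $F_\alpha''>0$. Also $F_\alpha(T)=0$, because $n,m\ge3$. It follows that $F_\alpha(t)=\int(z-t)_+\,\nu_\alpha(dz)$, where $\nu_\alpha$ has density $F_\alpha''$ on $(0,T)$ and mass $-F_\alpha'(T)\ge0$ at $T$. Consequently
$$\frac{2w_{n,m}}{n(n-1)m(m-1)}=\int_0^1\int\left[\int_0^zh_\alpha(t)(3zt-4t^2)\,dt\right]\nu_\alpha(dz)\,d\alpha,$$
which is nonnegative by Lemma 1.

If it is zero, then $h_\alpha$ is linear on $[0,T]$ for almost every $\alpha$. Since $h_\alpha(T)=0$, continuity gives $B\equiv0$. Taking $b=a$ shows that $g(s)-s$ is constant, so $P=Q$. Conversely, $P=Q$ gives $B\equiv0$.

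*The case $\min(n,m)=2$.* By symmetry, take $n=2$. The points $x_1,x_2$ cut the circle into two arcs. Half the bracket in (1) equals the number of arcs containing no Y minus the number containing exactly one. An arc of $Q$-mass $t$ thus contributes, on average,
$$\kappa(t)=(1-t)^m-mt(1-t)^{m-1}=\frac d{dt}\big[t(1-t)^m\big].$$
The function $\kappa(t)+\kappa(1-t)$ extends to an even Lipschitz function of period one. Evaluating its Fourier series at $v(x_2)-v(x_1)$ and taking expectations gives
$$w_{2,m}=\sum_{j\ge1}8\pi j\left(\int_0^1t(1-t)^m\sin(2\pi jt)\,dt\right)\Big|E\,e^{2\pi\mathrm ij\,v(x_1)}\Big|^2.$$

The integrals are positive. This is a case of Askey's theorem [1], which can be checked directly. Let $S_m(\omega)=\int_0^\omega(\omega-t)^m\,t\sin t\,dt$. Then
$$S_2(\omega)=2(2+\cos\omega)\left(\omega-\frac{3\sin\omega}{2+\cos\omega}\right).$$
The last factor vanishes at zero and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$. So $S_2>0$ on $(0,\infty)$, and the relations $S_m'=mS_{m-1}$ and $S_m(0)=0$ extend this to all $m\ge2$.

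Hence $w_{2,m}\ge0$. Equality holds exactly when $v(x_1)$ is uniform, that is, when $P=Q$. ∎

From now on we write $\tau_{i,j}=\tau_{i,j}(P,Q)=w_{i,j}/(i(i-1)j)$ for $i,j\ge2$.

**Theorem 2.** *Both identities in (2) hold for all $P$ and $Q$. In particular, $\widehat R_{n,m}$ is unbiased when $P=Q$. When $P\ne Q$ and $n,m\ge2$, its mean is strictly increasing in each of $n$ and $m$, satisfies*
$$0<E\widehat R_{n,m}<D(P\|Q),$$
*and tends to $D(P\|Q)$ as $\min(n,m)\to\infty$.*

*Proof:* If $c$ is binomial with parameters $k$ and $t$, the formula $H_c=\int_0^1(1-z^c)(1-z)^{-1}dz$ gives $H_k-EH_c=\sum_{j=1}^k(1-t)^j/j$.

Let $\beta$ be the $Q$-mass of the arc from $x_1$ to the next X, and $\sigma$ the $P$-mass of the arc from $x_1$ to the next Y. Given $\mathcal X$, the count $c_1$ is binomial $(m,\beta)$. Given $x_1$ and $\mathcal Y$, the count $r_1$ is binomial $(n-1,\sigma)$. Hence
$$H_m-EH_{c_1}=\sum_{j=1}^m\frac{E(1-\beta)^j}j,\qquad H_{n-1}-EH_{r_1}=\sum_{i=2}^n\frac{E(1-\sigma)^{i-1}}{i-1}.\tag{8}$$
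Since $E(1-\beta)^j=1-\rho_{n,j}/n$ and $E(1-\sigma)^{i-1}=\rho_{i,m}/i$, equation (5) yields
$$E\widehat R_{n,m}=H_m-\sum_{j=1}^m\frac{\rho_{n,j}}{nj}-\sum_{i=2}^n\frac{\rho_{i,m}}{i(i-1)}.$$
This vanishes for $n=1$ and for $m=1$, because $\rho_{1,j}=\rho_{i,1}=1$. By (6), its mixed difference in $n$ and $m$ is $\tau_{n,m}$. This proves the first identity.

For the second, fix $\theta\in(0,1)$ and draw $N$ independent labelled points. Each is an X drawn from $P$ with probability $\theta$, and otherwise a Y drawn from $Q$. The positions have law $M=\theta P+(1-\theta)Q$, and a point at $z$ is an X with probability $f(z)=\theta\,(dP/dM)(z)$.

Let $\gamma_N$ be the probability that the first point drawn and its cyclic successor are both X. If $\tilde f$ is the periodic extension of $f$ composed with the quantile function of $M$, then
$$\gamma_N=(N-1)\int_0^1(1-t)^{N-2}\int_0^1\tilde f(s)\tilde f(s+t)\,ds\,dt.$$
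Thus $\gamma_2=\theta^2$. The inner integral is continuous in $t$, so $\gamma_N\to\gamma_\infty=\int f^2dM$.

In this model XY occurs $N(\theta-\gamma_N)$ times on average. For $N\ge3$, the right side of (6) vanishes when $\min(n,m)\le1$, with the natural values $\rho_{0,m}=\rho_{n,0}=0$. Average (6) over the binomial law of $n$, noting that deleting a random point leaves a labelled sample of size $N-1$. After division by $N(N-1)$ this gives
$$\gamma_N-\gamma_{N-1}=\sum_{\substack{n+m=N\\n,m\ge2}}\frac{(N-2)!}{n!\,m!}\,\theta^n(1-\theta)^m\,w_{n,m}.\tag{9}$$
Evaluating a beta integral, we get
$$\int_0^1\frac{\gamma_N-\gamma_{N-1}}{\theta^2(1-\theta)}\,d\theta=\sum_{n+m=N}\tau_{n,m}.\tag{10}$$
All terms are nonnegative by Theorem 1, so Tonelli's theorem lets us sum over $N\ge3$. Since $\gamma_\infty-\theta^2=\int(f-\theta)^2dM$,
$$\sum_{n,m\ge2}\tau_{n,m}=\int\left[\int_0^1\frac{(1-\theta)(p-q)^2}{\theta p+(1-\theta)q}\,d\theta\right]=\int\Big(p\log\frac pq-p+q\Big)=D(P\|Q).$$
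The middle equality is Taylor's formula for $t\log t$, and it remains valid where $p$ or $q$ vanishes. It is a known relation between the KL and $\chi^2$ divergences [10]. The remaining claims follow from Theorem 1. ∎

The bias of $\widehat R_{n,m}$ is therefore minus the mass of the array $\tau$ outside a rectangle. The two samples also reinforce each other: the gain from one more sample of $P$ increases with the number of samples of $Q$.

### A. The bias of the empirical-cdf estimator

The same array describes the original estimator (3), whose bias can have either sign.

**Theorem 3.** *Let $P$ and $Q$ be atomless on the circle.*

*(a) If $Q=\Lambda$, then $E\widetilde D_{n,m}=\sum_{i=2}^n\sum_{j\ge2}\tau_{i,j}$, which increases with $n$ to $D(P\|Q)$.*

*(b) If $P=\Lambda$, then $E\widetilde D_{n,m}=\sum_{j=2}^m\sum_{i\ge2}\tau_{i,j}$, which increases with $m$ to $D(P\|Q)$.*

*(c) If $P=Q\ne\Lambda$ and $D(P\|\Lambda)<\infty$, then $E\widetilde D_{n,n-1}>0$ for every $n\ge2$, and*
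$$\sum_{n=2}^\infty\frac{E\widetilde D_{n,n-1}}{n-1}=D(P\|\Lambda).$$

*Proof:* (a) Here $E\log\Delta_1'=1-H_m$, so $E\widetilde D_{n,m}=-E\log\Delta_1-H_{n-1}$. Let $m\to\infty$ in (5). Since $\beta=\Delta_1$, the first sum in (8) increases to $-E\log\Delta_1$. The bounded count $r_1$ tends to zero almost surely. So $E\widetilde D_{n,m}=\lim_{j\to\infty}E\widehat R_{n,j}$, and Theorem 2 applies.

(b) Here $E\log\Delta_1=-H_{n-1}$. The point $x_1$ is uniform within the gap of $\mathcal Y$ that contains it, so $E\log\sigma=E\log\Delta'_1-1$. Hence $E\widetilde D_{n,m}=E\log\sigma+H_m$. As $n\to\infty$, the second sum in (8) increases to $-E\log\sigma$, and the bounded count $c_1$ tends to zero. So $E\widetilde D_{n,m}=\lim_{i\to\infty}E\widehat R_{i,m}$.

(c) Let $G_n$ be the value of $E\log\Delta_1$ for $n$ samples from $P$. It is finite by (a). Inserting $x_1$ among the $n-1$ points of $\mathcal Y$ splits $\Delta_1'$ in two and produces a sample of size $n$ from $P$. Comparing the expected sums of log-gaps before and after the insertion gives
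$$nG_n=(n-1)G_{n-1}-E\log\Delta'_1+2G_n.$$
Together with (a), applied to the pair $(P,\Lambda)$, this gives
$$\frac{E\widetilde D_{n,n-1}}{n-1}=G_{n-1}-G_n-\frac1{n-1}=\sum_{j\ge2}\tau_{n,j}(P,\Lambda).$$
Theorems 1 and 2 complete the proof. ∎

For $P=Q$ and $m=n-1$, the nearest-neighbour estimator of [13] has mean zero by symmetry. Part (c) shows that the cdf estimator behaves differently: its bias, accumulated over all sample sizes, is minus the differential entropy of $P$.

## III. Monotone estimation for vectorial data

The estimator (4) needs only an ordering of the data. Let the samples lie in any standard Borel space, and order them through a Borel injection $\iota$ into $[0,1]$. Vectors can be ordered along a space-filling curve, and finite graphs or strings by an enumeration. Such an injection has a Borel inverse on its image and preserves the divergence. Theorems 1 and 2 therefore hold unchanged, and no dimension has to be specified.

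The ordering affects the speed at which the mean increases. Let $L=dP/dQ$, and let $V_K$ be the supremum of $\sum_{i=1}^K(L(z_{i+1})-L(z_i))^2$ over ordered points $z_1,\dots,z_K$, with $z_{K+1}=z_1$.

**Corollary 1.** *Let $P\ll Q$ be atomless with $L\ge\delta>0$, and put $K=\min(n,m)+2$. Then*
$$0\le D(P\|Q)-E\widehat R_{n,m}\le\frac{V_K}{4\delta^4K}.$$

*Proof:* By (2) and (10), the difference is at most
$$\sum_{i+j>K}\tau_{i,j}=\int_0^1\frac{\gamma_\infty-\gamma_K}{\theta^2(1-\theta)}\,d\theta.$$
If $z_1,\dots,z_K$ is a sorted sample from $M$, then
$$\gamma_\infty-\gamma_K=\frac1{2K}\,E\sum_{i=1}^K\big(f(z_{i+1})-f(z_i)\big)^2.$$
Since $f=\theta L/(\theta L+1-\theta)$ and $\delta\le1$, we have $|f(z)-f(z')|\le\delta^{-2}\theta(1-\theta)|L(z)-L(z')|$. Integration over $\theta$ gives the bound. ∎

On the line, this bound is $O(1/K)$ when $L$ has bounded variation. On $[0,1]^d$ with $d\ge2$, let $\iota(z)$ be the first time at which the Hilbert curve visits $z$. That curve is Hölder continuous with exponent $1/d$ [15], so a Lipschitz $L$ has $V_K=O(K^{1-2/d})$ and the bound is $O(K^{-2/d})$. Only the ratio of the densities needs to be regular.

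### A. Monotone nearest-neighbour classification

The error probability of the nearest-neighbour classifier can increase when a training point is added [5, Sec. 6.8]. Pestov [14] used a cyclic order to construct a partitioning rule that is both monotone and universally consistent. Our inequality shows that the one-neighbour rule itself becomes monotone if it looks in only one direction.

**Corollary 2.** *In binary classification with i.i.d. data, give the test point the label of the next training point in the cyclic order. For every distribution, the error probability of this rule is nonincreasing in the number of training points. It converges to $2E[f(1-f)]$, where $f$ is the posterior probability of either class.*

*Proof:* We may assume that both classes have positive probability. The patterns XY and YX occur equally often on a circle, so the error probability with $N-1$ training points is $2(\theta-\gamma_N)$. This is nonincreasing by (9) and Theorem 1, and it tends to $2(\theta-\gamma_\infty)=2E[f(1-f)]$. ∎

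The limit is the usual asymptotic nearest-neighbour error [5].

## IV. Examples

We first check the series in two cases that can be computed directly. If $P$ and $Q$ live on disjoint intervals, the word consists of two long runs, so $w_{n,m}=1$ for $n,m\ge2$. Both (2) and (4) give the value $(1-1/n)(H_m-1)$. The infinite divergence is approached logarithmically, in line with the limits on distribution-free lower bounds in [8].

Next let $P$ be uniform on $[0,a]$ and $Q=\Lambda$, and put $b=1-a>0$. Let $J$ be the number of Y's in $[0,a]$, which is binomial $(m,a)$. If $J\ge m-1$, the cyclic arrangement is uniform and contributes nothing to $w_{n,m}$. Otherwise, merging the Y's outside $[0,a]$ into one letter gives a uniform arrangement. Undoing the merger turns a run of length one into a long run exactly when both neighbours of that letter are X. Hence
$$w_{n,m}=E\left[\frac{n(n-1)\,\mathbf 1\{J\le m-2\}}{(n+J)(n+J-1)}\right].$$
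Summing first over $n$, we recover the divergence:
$$\sum_{n,m\ge2}\tau_{n,m}=\sum_{m\ge2}\frac1m\left[\frac{1-b^{m+1}-a^{m+1}}{(m+1)a}-a^{m-1}b\right]=-\log a.$$

The third example shows that the cyclic order cannot be replaced by Euclidean distance. In (5), let $r_i$ count the other X's closer to $x_i$ than the nearest Y, and let $c_i$ count the Y's closer than the nearest other X. Take $n=m=2$, with $P$ uniform on $[-1,1]$ and $Q=\mathcal N(0,\varepsilon^2)$. As $\varepsilon\to0$, the pair $(r_1,c_1)$ equals $(1,0)$ with probability tending to $3/8$, and $(0,2)$ with probability tending to $5/8$. The mean of the estimator tends to $-1/16$.

Finally, monotonicity can fail for bins that hold many samples, as do the bins of convergent density estimates [19]. Let $Q=\Lambda$, and let $P$ have quantile function $g(s)=s+\sin(6\pi s)/(12\pi)$. Let $\Delta_i^{(k)}$ be the distance from $x_i$ to its $k$th successor in $\mathcal X$. The centred estimate $H_{k-1}-H_{n-1}-\frac1n\sum_i\log\Delta_i^{(k)}$ has mean $E\lambda(Z)$, where $Z$ is beta $(k,n-k)$ and
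$$\lambda(t)=-\int_0^1\log\frac{g(s+t)-g(s)}t\,ds.$$
This function is bounded and continuous. It satisfies $\lambda(1/3)=0$, and $\lambda(1/2)>0$ by Jensen's inequality. For large $k$, the mean is therefore smaller with $3k$ samples than with $2k$. By Theorem 3(a), no such decrease can occur for $k=1$.

## V. Conclusions and Further Work

We have written the KL divergence as a series of nonnegative terms, each of which compares long runs with runs of length one. The rectangular partial sums are the means of the rank version of the empirical-cdf estimator. That estimator never overestimates on average, and its mean moves towards the divergence with every sample, for all distributions and in any dimension. The same series gives the exact bias of the original estimator when one distribution is uniform, and when the two coincide.

These results concern the mean, and we have not studied the variance. We also leave open the largest $k$ for which bins of $k$ samples remain monotone for every distribution.
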